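\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}

\title[Asymptotic normality for partially observed branching processes]{A short proof of asymptotic normality for\\ partially observed branching processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a branching process of juveniles and adults in which only the total count is recorded. Baldassarri, Mandjes and Wang proposed a moment estimator for its parameters, and their main theorem states that it is asymptotically normal with a non-degenerate covariance matrix. We give a short proof under the same fourth-moment assumption. A single telescoping identity yields the normal limit, a formula for the whole covariance matrix, and its non-degeneracy.
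\end{abstract}

\maketitle

\section{Introduction}

This paper is about a population with $X_n$ \emph{juveniles} and $Y_n$ \emph{adults} at time $n$. Juveniles mature or die, adults reproduce, and further juveniles arrive from outside. The data consist of the totals
\[
Z_n:=X_n+Y_n,\qquad n=1,\dots,N.
\]
Baldassarri, Mandjes and Wang \cite{BMW} estimate the three model parameters by matching $\E[Z_n]$, $\E[Z_n^2]$ and $\E[Z_nZ_{n+1}]$ to their sample versions. Their main result \cite[Theorem 3.1]{BMW} is that, in the stable regime and with finite fourth moments, this estimator has a non-degenerate normal limit.

\medskip

Our contribution is a simpler proof of that result. We exhibit a stationary vector $\bs W_n$ and a constant matrix $H$ such that
\[
(Z_n,Z_n^2,Z_{n-1}Z_n)^\top-\bs m+H(\bs W_{n+1}-\bs W_n)
\]
is a martingale difference, where $\bs m$ is the mean of the first term. Summing this expression over $n$ gives the central limit theorem. Its covariance matrix is the limiting covariance matrix. Evaluating it at three states in which the population can stand still shows that this matrix is positive definite. We use only textbook tools: the convergence theorem for countable Markov chains, the central limit theorem for stationary martingale differences, and the delta method.

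\medskip

The proof in \cite{BMW} appeals to a central limit theorem for stationary processes. It then treats the six entries of the covariance matrix in turn, each time finding the covariances at all lags and summing the resulting series. The weak-dependence hypothesis that such a limit theorem needs is not checked there, and no argument is given for non-degeneracy. Our proof sums no series, and it covers both points.

Other routes to the normal limit pass through geometric ergodicity. For a related network model, Hasanli, Mandjes and Wang \cite{HMW} combine the Foster--Lyapunov criterion, geometric mixing and a central limit theorem for strongly mixing sequences. That theorem requires $2+\delta$ moments of the quadratic statistics, which here would mean more than four moments. One could instead combine the weighted geometric ergodicity of subcritical multitype processes, due to Sz\H{u}cs \cite{Sz}, with the limit theory of \cite[Chapter 17]{MT}. Both routes rest on substantial general results, and both leave the evaluation and the non-degeneracy of the covariance matrix still to be done. Our argument needs no rate of convergence and no mixing coefficients.

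\medskip

The ideas that we combine have a long history. Martingale approximation is due to Gordin \cite{Go} and, for Markov chains, to Gordin and Lif\v{s}ic \cite{GL}. The closest argument for branching processes is that of Barczy, Ned\'enyi and Pap \cite{BNP}, who treat the sample mean of a multitype process with primitive mean matrix by writing the process as a vector autoregression. We do the same for a vector of linear and quadratic statistics. This is possible because conditional expectation preserves polynomials of a given degree, a property used for moment estimation in \cite{CKT}; the one-step conditional moments themselves also appear in \cite{BMW}. Testing for a vanishing asymptotic variance on cycles of the transition graph is familiar for finite chains, see e.g.\ \cite{HKW}. Finally, existence and moments of the stationary law are known in much greater generality \cite{KW,Sz}; we include a direct proof for the present model.

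\medskip

Section~\ref{sec:mod} sets up the model and the estimator. Section~\ref{sec:norm} contains the theorem, its proof, and the evaluation of the covariance matrix. Section~\ref{sec:disc} closes with some remarks.

\section{Model and estimator}\label{sec:mod}

In this section we recall the setting of \cite{BMW} and prove two lemmas. The first provides the stationary process. The second is not needed for the general theorem; it verifies the hypotheses of that theorem in the Poisson case.

\subsection{Model description, stationary regime}
Let $p\in(0,1)$, and let $I$ and $G$ be $\mathbb N_0$-valued random variables with means $a:=\E[I]>0$ and $b:=\E[G]>0$. The Markov chain $V_n:=(X_n,Y_n)$ evolves according to
\begin{equation}\label{eq:dyn}
X_{n+1}=I_n+\sum_{j=1}^{Y_n}G_{n,j},\qquad Y_{n+1}=\sum_{j=1}^{X_n}B_{n,j}.
\end{equation}
Here the $I_n$ are copies of $I$, the $G_{n,j}$ are copies of $G$, and the $B_{n,j}$ are Bernoulli$(p)$, all independent of each other and of $V_0$. The stability condition is
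\begin{equation}\tag{S}\label{S}
\varrho:=pb<1.
\end{equation}

Fix integers $i,g\ge1$ with $\PP(I=i)>0$ and $\PP(G=g)>0$. Writing $\to$ for a transition of positive probability, we have $(x,y)\to(i+gy,j)$ whenever $0\le j\le x$. Put $v_k:=(i+gk,k)$ for $k\ge0$. Since $i+gk\ge k+1$,
\begin{equation}\label{eq:moves}
(x,y)\to(i+gy,0)\to v_0,\qquad v_k\to v_k,\qquad v_k\to(i+gk,k+1)\to v_{k+1}.
\end{equation}

We use the following standard fact \cite[Chapter XV]{Fe}, \cite[Chapters 5--6]{Du}. For an irreducible aperiodic chain on a countable set, the $n$-step transition probabilities either all tend to zero, or converge to a unique stationary distribution, which is strictly positive. In the second case the stationary chain is an ergodic sequence.

\begin{lemma}[Stationary regime]\label{lem:stat}
Suppose that \eqref{S} holds and that $\E[I^4],\E[G^4]<\infty$. Then $(V_n)$ has a unique stationary distribution $\pi$, and $\pi(v_k)>0$ for all $k$. The stationary chain is ergodic and satisfies $\E[Z_n^4]<\infty$.
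\end{lemma}

\begin{proof}
By \eqref{eq:moves}, the states accessible from $v_0$ form a closed, irreducible, aperiodic class containing every $v_k$, and all other states are transient.

Given $X_n=x$, the variable $X_{n+2}$ is distributed as an independent sum $I+\xi_1+\dots+\xi_x$, where each $\xi_j$ is a copy of $G$ with probability $p$ and is zero otherwise. As $\E[\xi_j]=\varrho$, expanding the power shows that
\begin{equation}\label{eq:q}
q_k(x):=\E\big[(I+\xi_1+\dots+\xi_x)^k\big],\qquad 1\le k\le4,
\end{equation}
is a polynomial with leading term $\varrho^kx^k$. Since $\varrho^4<\varrho$, there is a constant $C$ with $q_4(x)\le\varrho x^4+C$ for all $x\ge0$. Hence $\E[X_{n+2}^4]\le\varrho\,\E[X_n^4]+C$.

Start the chain at $v_0$, so that $X_0=i$ and $X_1=I_0$. The last inequality and $Y_{n+1}\le X_n$ give $\sup_n\E[Z_n^4]<\infty$. The laws of $V_n$ are therefore tight, and the transition probabilities cannot all tend to zero. Thus they converge to $\pi$, and Fatou's lemma bounds the fourth moment under $\pi$.
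\end{proof}

From now on the chain is stationary, as in \cite{BMW}.

\subsection{Estimator}
Let the laws of $I$ and $G$ depend on real parameters $\lambda$ and $\nu$, respectively. The unknown $\bs\theta=(p,\lambda,\nu)^\top$ lies in the set $\Theta$ on which $p\in(0,1)$, $a>0$, $b>0$ and $\varrho<1$. Define
\[
F(\bs\theta)=\bs m=(m_1,m_2,m_{12})^\top:=\big(\E[Z_0],\,\E[Z_0^2],\,\E[Z_0Z_1]\big)^\top
\]
and
\[
\hat{\bs m}_N=(\hat m_{1,N},\hat m_{2,N},\hat m_{12,N})^\top:=\Big(\frac1N\sum_{n=1}^NZ_n,\ \frac1N\sum_{n=1}^NZ_n^2,\ \frac1{N-1}\sum_{n=1}^{N-1}Z_nZ_{n+1}\Big)^{\!\top}.
\]
The identifiability condition of \cite{BMW} asks that every point of $\mathbb R_+^3$ have exactly one preimage under $F$. We need only its local version:
\begin{equation}\tag{U}\label{U}
\text{every point in some neighborhood of $\bs m$ has exactly one preimage in $\Theta$.}
\end{equation}
The estimator is $\hat{\bs\theta}_N:=F^{-1}(\hat{\bs m}_N)$, with an arbitrary fixed value if this is undefined.

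The theorem of \cite{BMW} is stated in terms of the Jacobian $J$ of $F^{-1}$ at $\bs m$. As there, it is understood that this derivative exists. If $F$ is differentiable at $\bs\theta$, then $J$ is automatically invertible, because the chain rule gives $\nabla F(\bs\theta)J=\Id$; see also Remark~\ref{rem:J}. The next lemma settles all of this for the leading example,
\begin{equation}\tag{P}\label{P}
I\sim\mathrm{Poisson}(\lambda),\qquad G\sim\mathrm{Poisson}(\nu).
\end{equation}
Its proof borrows from \cite[Lemma 2.1]{BMW} the idea of removing $\lambda$ by taking ratios.

\begin{lemma}[Identifiability]\label{lem:id}
Under \eqref{P}, the map $F$ is a diffeomorphism from $\Theta$ onto an open set. In particular, at every $\bs\theta\in\Theta$ condition \eqref{U} holds, and $J$ exists and is invertible.
\end{lemma}

\begin{proof}
Write $(X,Y):=V_0$ and $\mu:=\lambda/(1-\varrho)$. Stationarity and \eqref{eq:dyn} give $\E[X]=\mu$, $\E[Y]=p\mu$ and
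\[
\Cov(X,Y)=\varrho\Cov(X,Y),\quad \Var X=\mu+\nu^2\Var Y,\quad \Var Y=p(1-p)\mu+p^2\Var X.
\]
Hence $\Cov(X,Y)=0$, $\Var Y=p\mu/(1-\varrho^2)$ and $\Cov(Z_0,Z_1)=p\Var X+\nu\Var Y$. With $u:=\varrho/(1-\varrho)$, we obtain $m_1=(1+p)\mu$ and
\[
t:=\frac{m_{12}-m_1^2}{m_1}=\frac{p+u}{1+p},\qquad
s:=\frac{m_2-m_1^2}{m_1}-1=\frac{u^2}{1+2u}\cdot\frac{1+p^2}{p(1+p)}.
\]
Thus $(m_1,t,p)$ are smooth coordinates on $\Theta$. For fixed $(m_1,t)$, the variable $p$ ranges over the subinterval of $(0,1)$ on which $u=t(1+p)-p$ is positive. On this interval $\mathrm du/\mathrm dp=(u-1)/(1+p)$, so that
\[
\frac{\mathrm d\log s}{\mathrm dp}=-\frac{u+2}{u(1+2u)(1+p)}-\frac{1-p^2}{p(1+p^2)}<0.
\]
Therefore $(m_1,t,p)\mapsto(m_1,t,s)$ is injective with invertible Jacobian. Since $(m_1,t,s)$ are smooth coordinates on $\{\bs m:m_1>0\}$, the inverse function theorem completes the proof.
\end{proof}

\section{Asymptotic normality}\label{sec:norm}

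We rely on the theorem of Billingsley \cite{Bi} and Ibragimov \cite{Ib}: if $(\eta_n)_{n\ge1}$ is a stationary ergodic sequence of square-integrable martingale differences, then $N^{-1/2}\sum_{n=1}^N\eta_n$ converges in distribution to $\mathcal N(0,\E[\eta_1^2])$. By the Cram\'er--Wold device, the same holds for random vectors.

\subsection{Main result}
For $n\ge1$ let
\[
\bs W_n:=\big(X_n,\ Y_n,\ X_n^2,\ X_nY_n,\ Y_n^2,\ Z_{n-1}Z_n\big)^\top,
\]
and let $\Gamma$ be its covariance matrix. With $\kappa:=2ab+\Var G$, put
\[
A:=\begin{pmatrix}
0&b&0&0&0&0\\
p&0&0&0&0&0\\
0&\kappa&0&0&b^2&0\\
pa&0&0&\varrho&0&0\\
p(1-p)&0&p^2&0&0&0\\
a&a&p&p+b&b&0
\end{pmatrix},\qquad
L:=\begin{pmatrix}
1&1&0&0&0&0\\
0&0&1&2&1&0\\
0&0&0&0&0&1
\end{pmatrix}.
\]
Then $L\bs W_n=(Z_n,Z_n^2,Z_{n-1}Z_n)^\top$. The matrix $A$ is block triangular, with diagonal blocks of sizes $2$, $3$ and $1$, and $\det(\Id-A)=(1-\varrho)^2(1-\varrho^2)$. Under \eqref{S} we may therefore define $R:=(\Id-A)^{-1}$.

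\begin{theorem}[Asymptotic normality]\label{thm:main}
Suppose that \eqref{S} holds and that $\E[I^4],\E[G^4]<\infty$.
\begin{itemize}
\item[(i)] As $N\to\infty$, $\sqrt N(\hat{\bs m}_N-\bs m)$ converges in distribution to $\mathcal N(\bs 0,\Sigma_\varsigma)$, where
\begin{equation}\label{eq:cov}
\Sigma_\varsigma=\lim_{N\to\infty}N\Cov(\hat{\bs m}_N)=LR\,(\Gamma-A\Gamma A^\top)\,R^\top L^\top
\end{equation}
is finite and positive definite.
\item[(ii)] Suppose also that \eqref{U} holds, and let $J$ be the Jacobian of $F^{-1}$ at $\bs m$. Then
\[
\sqrt N(\hat{\bs\theta}_N-\bs\theta)\xrightarrow{\ \mathrm d\ }\mathcal N(\bs0,\Sigma),\qquad \Sigma:=J\Sigma_\varsigma J^\top.
\]
The matrix $\Sigma$ is non-degenerate exactly when $J$ is invertible. In particular, it is non-degenerate whenever $F$ is differentiable at $\bs\theta$.
\end{itemize}
\end{theorem}

\begin{proof}
(A) \emph{The identity.} By Lemma~\ref{lem:stat}, $\bs W_n$ is square-integrable. Let $\mathcal F_n:=\sigma(V_0,\dots,V_n)$. Given $\mathcal F_n$, the variables $X_{n+1}$ and $Y_{n+1}$ are independent, with means $a+bY_n$ and $pX_n$ and variances $\Var I+Y_n\Var G$ and $p(1-p)X_n$. Row by row, this gives
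\[
\E[\bs W_{n+1}\mid\mathcal F_n]=\bs c+A\bs W_n,\qquad \bs c:=(a,0,\E[I^2],0,0,0)^\top.
\]
Taking expectations yields $\E[\bs W_n]=R\bs c$, and so $LR\bs c=\bs m$. Using $R(\Id-A)=\Id$, we find
\begin{equation}\label{eq:key}
\bs D_n:=LR\big(\bs W_{n+1}-\E[\bs W_{n+1}\mid\mathcal F_n]\big)=L\bs W_n-\bs m+LR(\bs W_{n+1}-\bs W_n).
\end{equation}

(B) \emph{The normal limit.} By definition, the $\bs D_n$ are square-integrable martingale differences. They form a stationary ergodic sequence, since $\bs D_n$ is a fixed function of $(V_{n-1},V_n,V_{n+1})$. Summing \eqref{eq:key} gives
\[
\sum_{n=1}^N\bs D_n-N(\hat{\bs m}_N-\bs m)=LR(\bs W_{N+1}-\bs W_1)+(0,\,0,\,Z_0Z_1-\hat m_{12,N})^\top,
\]
and by stationarity the right-hand side is bounded in $L^2$. Divide by $\sqrt N$. The martingale central limit theorem gives the convergence in (i), with $\Sigma_\varsigma=\E[\bs D_1\bs D_1^\top]$, and orthogonality of the $\bs D_n$ gives $N\Cov(\hat{\bs m}_N)\to\Sigma_\varsigma$. By the law of total covariance, $\bs W_2-\E[\bs W_2\mid\mathcal F_1]$ has covariance matrix $\Gamma-A\Gamma A^\top$. This proves \eqref{eq:cov}.

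\smallskip

(C) \emph{Non-degeneracy.} Suppose that $\bs\alpha^\top\Sigma_\varsigma\bs\alpha=0$, that is, $\bs\alpha^\top\bs D_1=0$ almost surely. For each $k\ge0$, the event $\{V_0=V_1=V_2=v_k\}$ has positive probability, by \eqref{eq:moves} and Lemma~\ref{lem:stat}. On this event $\bs W_2=\bs W_1$, so \eqref{eq:key} gives
\[
\alpha_1z+(\alpha_2+\alpha_3)z^2-\bs\alpha^\top\bs m=0\qquad\text{at }z=i+(g+1)k.
\]
A polynomial of degree at most two with three distinct roots is zero. Hence $\alpha_1=0$, $\alpha_3=-\alpha_2$ and
\[
0=\bs\alpha^\top\bs m=\alpha_2(m_2-m_{12})=\tfrac12\alpha_2\,\E[(Z_1-Z_0)^2].
\]
The last expectation is positive, because the transition $v_0\to(i,1)$ changes the total. Thus $\bs\alpha=\bs0$, which completes the proof of (i).

\smallskip

(D) \emph{The estimator.} By (i), $\hat{\bs m}_N$ lies in the neighborhood in \eqref{U} with probability tending to one, and the definition of $J$ gives
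\[
\sqrt N(\hat{\bs\theta}_N-\bs\theta)=J\sqrt N(\hat{\bs m}_N-\bs m)+o_{\PP}(1).
\]
This proves the convergence in (ii). As $\Sigma_\varsigma$ is positive definite, $\Sigma$ and $J$ have the same rank.
\end{proof}

\begin{remark}\label{rem:J}
The existence and invertibility of $J$ are implicit in \cite[Theorem 3.1]{BMW}: without them, the matrix $J\Sigma_\varsigma J^\top$ in that statement is undefined or singular. They are properties of the parametrization and cannot be deduced from \eqref{U}, which survives any one-to-one relabeling of the parameters. For example, in the Poisson model write the immigration mean as $\exp(\lambda^3)$, and take $\lambda=0$. The estimation error for $\lambda$ then has order $N^{-1/6}$. With $\exp(\lambda^{1/3})$ instead, it has order $N^{-3/2}$. In the usual parametrization \eqref{P}, Lemma~\ref{lem:id} shows that the limit is normal and non-degenerate at every $\bs\theta\in\Theta$, with no further hypothesis.
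\end{remark}

\subsection{Entries of the covariance matrix}
To evaluate \eqref{eq:cov} from the model primitives, one needs only $\Gamma$. Conditioning on $V_0$ in \eqref{eq:dyn} writes each entry of $\E[\bs W_1]$ and $\E[\bs W_1\bs W_1^\top]$ as the mean of a polynomial of degree at most four in $(X_0,Y_0)$.

These means factorize, because $X_0$ and $Y_0$ are independent. Indeed, \eqref{eq:dyn} builds $X_{n+1}$ from $Y_n$ and $Y_{n+1}$ from $X_n$, using independent randomness, so it maps product laws to product laws. Hence $\pi$, the limiting law of the chain started at $v_0$, is a product law. (This corrects a side remark in \cite[Section 2.2]{BMW}; the analogous independence in the network model is noted in \cite{HMW}.)

Finally, with $q_k$ as in \eqref{eq:q}, stationarity gives
\[
\E[X_0^k]=\frac{\E\big[q_k(X_0)-\varrho^kX_0^k\big]}{1-\varrho^k},\qquad
\E\binom{Y_0}{k}=p^k\,\E\binom{X_0}{k},\qquad k=1,\dots,4.
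\]
The numerator in the first formula involves only moments of order less than $k$. These relations therefore express $\Gamma$, and with it all six entries of $\Sigma_\varsigma$, in terms of $p$ and the first four moments of $I$ and $G$.

\section{Discussion and concluding remarks}\label{sec:disc}

The normal limit, its covariance matrix and its non-degeneracy all came from the identity \eqref{eq:key}. The fourth moments serve to make its terms square-integrable. Nothing is assumed about the supports of $I$ and $G$ beyond positivity of the means. In particular, both variables may be deterministic, and the population need never be empty.

The stationary start is not essential for the two limit laws. For any initial state, the population splits into the descendants of the initial individuals and a process started from $(0,0)$. Given $V_0$, the first part has expected size $\varrho^nZ_0$ at time $2n$, so it dies out almost surely. Two versions with different initial laws can thus be coupled to agree from a finite time onwards, and their empirical moments then differ by $O(1/N)$ almost surely.

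For the models with more age groups discussed in \cite[Section 4]{BMW}, conditional expectation still preserves quadratic polynomials, which is the property behind \eqref{eq:key}. Identifiability and non-degeneracy then depend on which moments are matched, and we have not studied them here.

\end{document}
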